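\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\DeclareMathOperator{\sat}{sat}

\title{\LARGE \bf
Exact Limits of Legged Balance Control in the Linear Pendulum Model\\ with Bounded Uncertainties, Sampling and Delay
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the smallest center of pressure (CoP) tracking error that can be guaranteed in the sampled linear pendulum model of legged balance. Villa, Englsberger and Wieber minimized this error over proportional capture point feedbacks. We minimize it over all deterministic causal feedback laws. Along one axis, with capture point measurement errors bounded by $E$, CoP errors bounded by $W>0$, pendulum frequency $\omega$, sampling period $\tau$ and a delay of $d$ periods, the minimum amplitude is $W+\mathrm{e}^{\omega(d+1)\tau}(E+W)$. For their typical values and no delay, the error span drops from $9$~cm to $5$~cm at $\tau=216$~ms and approaches $3$~cm with fast sampling. We also find the exact minimum over linear laws, with any memory and time variation, which stays above $6.4$~cm for these values. The general limit follows from a necessary and sufficient condition for balance along one axis, with linear sensors and prescribed time-varying supports. For coupled axes, we obtain an exact condition with a capture point sensor and a fixed triangular or parallelogram support.
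\end{abstract}

\section{Introduction}

A legged robot corrects the motion of its Center of Mass (CoM) by moving its Center of Pressure (CoP) within a small support polygon. Part of this polygon has to be set aside for feedback. The size of this part decides which sensors, actuators and computers are good enough for a given pair of feet.

Villa, Englsberger and Wieber~\cite{VEW} quantified it for a proportional feedback of the Capture Point (CP) with gain $k>1$. With errors bounded by $E$ on the CP and by $W$ on the CoP, they obtained a CoP tracking error of amplitude
\begin{equation}\label{Pprop}
P_\mathit{prop}=\Big(2+\frac{1}{k-1}\Big)(kE+W)
\end{equation}
for all sampling periods $\tau\leq\tau_0=\omega^{-1}\ln\frac{k}{k-1}$, where $\omega$ is the pendulum frequency. The best gain gives $(\sqrt{E}+\sqrt{2(E+W)})^2$, and sampling faster than $\tau_0$ brings no improvement. This leaves open how much of the error is imposed by the uncertainties, and how much by the form of the feedback.

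Related safety margins are used in robust Model Predictive Control of walking, as sufficient conditions attached to a given control scheme~\cite{VW,Gazar,Smaldone}. With an exactly known state, the limits of balance are described by capturability~\cite{Koolen} and are reached by a saturated CP feedback~\cite{Sugihara}. Recently, the set of pushes that can be resisted without stepping was shown to shrink exponentially with the reaction delay~\cite{Kim}. That bound concerns a single push and does not involve persistent sensor errors.

Control theory provides general tools for persistent bounded errors. The best linear law solves an $\ell^1$ problem~\cite{DP}, and nonlinear laws can do better~\cite{Stoorvogel}. Shamma and Tu~\cite{ST} showed that an optimal law can be built from a set-valued observer followed by a static map, and closed-form limits are known for scalar systems with delay and quantization~\cite{Nakahira}. Our feedback has the structure of~\cite{ST} and uses saturation as in~\cite{Sugihara}. Our contribution is to solve the problem of~\cite{VEW} exactly, which to our knowledge has not been done.

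We keep their model: linear pendulum dynamics along one axis, prescribed footsteps, and errors taking any values within known bounds, with $W>0$. We also allow a delay of $d$ periods. Among all deterministic causal laws that keep the tracking error bounded, the smallest CoP tracking error is
\begin{equation}\label{Main}
P^*=W+\mathrm{e}^{\omega(d+1)\tau}(E+W).
\end{equation}
This value decreases whenever the sampling period decreases, and no linear law attains it when $E>0$. Without delay, simply saturating the feedback of~\cite{VEW} at the right level already subtracts $2kE$ from~\eqref{Pprop}.

Section~\ref{Model} states the model. Section~\ref{Viable} determines where the CP has to stay, and Section~\ref{Estimation} how precisely it can be known. These are combined in Section~\ref{Limit} into an exact condition for balance, which gives~\eqref{Main}. Laws with a limited gain and linear laws are optimized in Section~\ref{Restricted}, and coupled axes are treated in Section~\ref{Plane}. Section~\ref{Numbers} evaluates the results for the robot Toro, and Section~\ref{Conclusion} discusses their scope. Two longer proofs are given in the Appendix.

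\section{Walking Model}\label{Model}

All variables are deviations from a reference motion along one horizontal axis. As in~\cite{VEW}, the nonlinear part of the dynamics is compensated, so that the CoM and CoP tracking errors $c$ and $p$ satisfy $\ddot c=\omega^2(c-p)$, with $p$ constant over periods of length $\tau$. Let
\[
v=\dot c/\omega,\quad x=(c,v),\quad \xi=c+v,\quad \zeta=c-v,
\]
where $\xi$ is the CP. With $a=\mathrm{e}^{\omega\tau}>1$, successive samples $t=0,1,\dots$ are related by
\begin{align}
\xi_{t+1}&=a\xi_t-(a-1)p_t,\label{Xi}\\
\zeta_{t+1}&=a^{-1}\zeta_t+(1-a^{-1})p_t.\label{Zeta}
\end{align}
Unless stated otherwise, the robot starts on its reference, $x_0=0$, and all signals are zero at negative times.

The CoP differs from the command $u_t$ by an actuation and model error:
\begin{equation}
p_t=u_t+w_t,\qquad |w_t|\leq W,\qquad W>0.
\end{equation}
The measurements have the general linear form
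\begin{equation}\label{Sensor}
y_t=\sum_{j=0}^{d}C_jx_{t-j}+e_t,\qquad e_t\in\mathcal E,
\end{equation}
where the $C_j$ are matrices and $\mathcal E$ is compact, convex and symmetric about zero. The main example is the \emph{CP sensor}
\begin{equation}\label{CPSensor}
y_t=\xi_{t-d}+e_t,\qquad |e_t|\leq E.
\end{equation}
The setting of~\cite{VEW} is~\eqref{CPSensor} with $d=0$ and $u_t=ky_t$. The spans written there as $\hat\xi_\mathit{span}$ and $\hat n_\mathit{span}$ are $2E$ and $2W$.

A \emph{law} is any sequence of functions $u_t=\phi_t(y_0,\dots,y_t)$, and a \emph{scenario} is any sequence of errors $(w_t,e_t)$ within their bounds. A law \emph{maintains balance} if $\xi$ is bounded in each scenario. Then $p$ and $x$ are bounded as well, by~\eqref{Xi} and~\eqref{Zeta}. The CoP tracking error of a law is measured by
\begin{equation}
P=\tfrac12\big(\sup p_t-\inf p_t\big),
\end{equation}
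over all times and scenarios, so $2P$ is the span studied in~\cite{VEW}. All minima of $P$ below are taken over laws that maintain balance.

The part of the support polygon left for feedback, once the reference CoP and the compensated terms are accounted for, is an interval that may vary with time:
\begin{equation}\label{Support}
|p_t-m_t|\leq M_t.
\end{equation}
The sequences $m_t$ and $M_t$ are bounded and known in advance. A law is \emph{safe} if it maintains balance and satisfies~\eqref{Support} at all times in every scenario.

\section{Viable Capture Points}\label{Viable}

For a bounded sequence $f$, define its discounted average
\[
\bar f_t=(1-a^{-1})\sum_{j=0}^\infty a^{-j}f_{t+j},
\]
which satisfies $\bar f_{t+1}=a\bar f_t-(a-1)f_t$. If $\xi$ is bounded, solving~\eqref{Xi} for $\xi_t$ and iterating gives the classical boundedness condition~\cite{Lanari}:
\begin{equation}\label{Bounded}
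\xi_t=\bar p_t.
\end{equation}

Consider a safe law. Since $u_t$ does not depend on $w_t$, every scenario satisfies
\begin{equation}\label{U}
|u_t-m_t|\leq M_t-W.
\end{equation}
Any scenario can be continued from time $t$ with $w=-W$ forever. Then $p_s\leq m_s+M_s-2W$ for $s\geq t$, and~\eqref{Bounded} bounds $\xi_t$ from above. Continuing with $w=W$ bounds it from below. Every safe law therefore satisfies
\begin{equation}\label{V}
|\xi_t-\bar m_t|\leq\bar M_t-2W.
\end{equation}

Suppose now that~\eqref{V} holds at time $t$ and that $M_t\geq W$. Let $u^\circ$ be a command, however large, that would ensure~\eqref{V} at time $t+1$ for every $w_t$. Apply instead its saturation $u_t$, the closest point of the interval~\eqref{U}. If $u_t\geq u^\circ$, the upper bound on $\xi_{t+1}$ still holds, because $\xi_{t+1}$ decreases with the command. If $u_t<u^\circ$, then $u_t=m_t+M_t-W$, and
\begin{align*}
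\xi_{t+1}&\leq a(\bar m_t+\bar M_t-2W)\\
&\qquad-(a-1)(m_t+M_t-2W)\\
&=\bar m_{t+1}+\bar M_{t+1}-2W.
\end{align*}
The lower bound is symmetric. Hence \emph{a command that preserves~\eqref{V} still preserves it after saturation to~\eqref{U}}. We call this the saturation property.

\section{From Uncertainties to Estimation Error}\label{Estimation}

We use the standard argument of optimal recovery~\cite{MR}. A \emph{hidden motion} of length $t$ is a solution $x^h$ of~\eqref{Xi}--\eqref{Zeta}, starting from zero with $u=0$ and errors $|w^h_s|\leq W$, such that
\[
\sum_{j=0}^dC_jx^h_{s-j}\in\mathcal E\quad\text{for }0\leq s\leq t.
\]
Let $\rho_t$ be the largest value of $\xi^h_t$ over this compact set of motions. A hidden motion can be postponed by one period, so $\rho_t$ is nondecreasing. Let $\rho$ be its limit, possibly infinite.

If two error sequences give the same measurements up to time $t$ with the same commands, half the difference of their motions is hidden. The midpoint $\check\xi_t$ of the CP values compatible with the data therefore satisfies
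\begin{equation}\label{Midpoint}
|\check\xi_t-\xi_t|\leq\rho_t.
\end{equation}

Conversely, fix any law and let $\xi^0$ be its CP in the scenario without errors. Take a hidden motion attaining $\rho_t$, and the two scenarios with errors $w_s=\pm w_s^h$ for $s<t$ and $e_s=\mp\sum_jC_jx^h_{s-j}$ for $s\leq t$. By induction, they have the same measurements and commands up to time $t$ as the scenario without errors. Choosing then $w_t=\mp W$ shows that both values
\begin{equation}\label{Two}
\xi_{t+1}=\xi^0_{t+1}\pm\big(a\rho_t+(a-1)W\big)
\end{equation}
occur, whatever the law.

Let us compute $\rho$ for the CP sensor. Without delay, clearly $\rho\leq E$. For $n$ large enough, the single error
\begin{equation}\label{Seed}
w_0=-Ea^{1-n}/(a-1)
\end{equation}
is admissible. It produces $\xi^h_s=Ea^{s-n}$ for $1\leq s\leq n$, so $\rho=E$. A delay adds $d$ unobserved periods at the end of a hidden motion. In each of them $\xi^h_{s+1}+W\leq a(\xi^h_s+W)$, with equality for $w_s=-W$. Thus
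\begin{equation}\label{Rho}
\rho=a^d(E+W)-W.
\end{equation}

This accuracy is reached by a simple predictor. For $j\geq d$, propagate the measurement of $\xi_{t-j}$ to the present:
\begin{equation}
\xi^{(j)}_t=a^jy_{t+d-j}-(a-1)\sum_{l=1}^ja^{l-1}u_{t-l}.
\end{equation}
Its error $\varepsilon^{(j)}_t=\xi^{(j)}_t-\xi_t$ is
\begin{equation}\label{Eps}
\varepsilon^{(j)}_t=a^je_{t+d-j}+(a-1)\sum_{l=1}^ja^{l-1}w_{t-l},
\end{equation}
so $|\varepsilon^{(d)}_t|\leq\rho$.

Suppose instead that $c$ and $v$ are measured separately, with the same delay $d$ and errors bounded by $E_c>0$ and $E_v>0$. We write $E_v=\infty$ if there is no velocity sensor. The Appendix shows that~\eqref{Rho} still holds, with
\begin{align}
E&=\min\{E_c+E_v,\ W+2E_v,\ E_c+V\},\label{Eeq}\\
V&=\inf_{n=1,2,\dots}\Big(E_c\coth\frac{n\omega\tau}{2}+W\tanh\frac{n\omega\tau}{2}\Big).\label{Vdef}
\end{align}
Since $V\geq E_c$, the velocity sensor reduces $\rho$ exactly when $E_v<V$.

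\section{Minimum CoP Tracking Error}\label{Limit}

A safe law must satisfy~\eqref{V} at time $0$, must find its commands in the intervals~\eqref{U}, and must keep both values~\eqref{Two} within~\eqref{V}. This requires, for all $t\geq0$,
\begin{equation}\label{Iff}
\begin{gathered}
|\bar m_0|\leq\bar M_0-2W,\qquad M_t\geq W,\\
\bar M_{t+1}\geq W+a(\rho_t+W).
\end{gathered}
\end{equation}
Conversely, assume~\eqref{Iff} and consider the deadbeat command
\begin{equation}\label{Deadbeat}
u_t^\circ=\frac{a\check\xi_t-\bar m_{t+1}}{a-1}.
\end{equation}
By~\eqref{Midpoint}, it would give
\[
|\xi_{t+1}-\bar m_{t+1}|\leq a\rho_t+(a-1)W\leq\bar M_{t+1}-2W.
\]
By induction and the saturation property, its saturation to~\eqref{U} keeps~\eqref{V} true at all times. The CP is then bounded and~\eqref{Support} holds. We have proved the following.

\smallskip
\emph{For any sensors~\eqref{Sensor} and any supports~\eqref{Support}, a safe law exists if and only if~\eqref{Iff} holds. In that case, the command~\eqref{Deadbeat} saturated to~\eqref{U} is safe.}
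\smallskip

The support can thus be as narrow as $M_t=W$ for a while, provided that its discounted average stays large enough.

A law that maintains balance with a finite error $P$ is safe for a constant support with $M_t=P$. Applying~\eqref{Iff} to constant supports, with $m_t=0$ for sufficiency, gives our main result. We write $\sat_U$ for saturation to $[-U,U]$.

\smallskip
\emph{For any sensors~\eqref{Sensor}, every law that maintains balance has a CoP tracking error at least}
\begin{equation}\label{Pstar}
P^*=W+a(\rho+W).
\end{equation}
\emph{If $\rho$ is finite, this value is attained by}
\begin{equation}\label{Law}
u_t=\sat_{a(\rho+W)}\Big(\frac{a}{a-1}\,\check\xi_t\Big).
\end{equation}
\emph{For the CP sensor, $P^*$ is given by~\eqref{Main}. For position and velocity sensors, it is given by~\eqref{Main} and~\eqref{Eeq}.}
\smallskip

With a constant support, the proof only needs an estimate with error at most $\rho$. For the CP sensor we can therefore replace $\check\xi_t$ by $\xi_t^{(d)}$, which is just $y_t$ when $d=0$.

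The improvement on the CoP costs nothing on the CP. By~\eqref{V}, the law~\eqref{Law} ensures
\begin{equation}
|\xi_t|\leq H=a\rho+(a-1)W,
\end{equation}
and by~\eqref{Two} no law ensures less. The same bound holds between samples, where $\xi$ is monotone. It also holds for the CoM, since $\dot c=\omega(\xi-c)$.

The lower bound persists if transients are ignored. Take a law that maintains balance, a number $M<P^*$, and any finite beginning of a scenario. Suppose all its continuations satisfied $|p_t|\leq M$ from then on. They would satisfy $|\xi_t|\leq M-2W$, as in~\eqref{V}. Hidden motions started after this beginning would then give $M\geq W+a(\rho_t+W)$ for every $t$, a contradiction. So some finite continuation contains a new value $|p_t|>M$. Chaining such continuations while $M$ increases to $P^*$ gives one scenario with $\limsup|p_t|\geq P^*$.

For the CP sensor without delay, the upper bound also extends to any initial state, except during one period. Use~\eqref{Law} with $y_t$ as the estimate, and omit the saturation when $|y_t|>H+E$. As long as this does not occur, $|\xi_t|\leq H+2E$ and $|p_t|\leq P^*$. If it occurs, then $|\xi_{t+1}|\leq H$, so it never occurs again.

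\section{Limited Gains and Linear Feedback}\label{Restricted}

This section concerns the CP sensor. The gain $a/(a-1)$ in~\eqref{Law} is large when sampling is fast. We therefore first take $d=0$ and consider laws $u_t=\phi(y_t)$, where $\phi$ has Lipschitz constant at most a given $k>1$.

If $\tau\leq\tau_0$, that is $a\leq k/(k-1)$, then $q=a-k(a-1)$ lies in $[0,1)$. The command $ky_t$ gives
\[
\xi_{t+1}=q\xi_t-(a-1)(ke_t+w_t).
\]
Since $1-q=(a-1)(k-1)$, it preserves the bound
\[
|\xi|\leq H_k=\frac{kE+W}{k-1}.
\]
By the saturation property, so does
\begin{equation}\label{Clipped}
u_t=\sat_{\frac{k}{k-1}(E+W)}(ky_t),
\end{equation}
whose saturation level is $H_k+W$. This law has $P\leq H_k+2W$. If $\tau>\tau_0$, the optimal law~\eqref{Law}, with $y_t$ as the estimate, already has a gain below $k$.

Conversely, let $\phi$ maintain balance with $P$ finite. By~\eqref{V}, the supremum $h$ and infimum $\ell$ of the CP over all times and scenarios satisfy $h-\ell\leq2(P-2W)$. By~\eqref{Two}, $h-\ell\geq2E$. Every CP value $\xi$ that is reached satisfies
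\[
a\xi-(a-1)\big(\phi(\xi-E)-W\big)\leq h.
\]
Letting $\xi\to h$ gives $\phi(h-E)\geq h+W$. Symmetrically, $\phi(\ell+E)\leq\ell-W$. The Lipschitz bound then gives
\[
k(h-\ell-2E)\geq h-\ell+2W,
\]
so $h-\ell\geq2H_k$ and $P\geq H_k+2W$. Together with~\eqref{Pstar}, this proves the following.

\smallskip
\emph{For the CP sensor without delay, the minimum error over laws $u_t=\phi(y_t)$ with Lipschitz constant at most $k>1$ is}
\begin{equation}\label{Pk}
P_k=W+\max\Big\{\mathrm{e}^{\omega\tau},\frac{k}{k-1}\Big\}(E+W).
\end{equation}

For $\tau\leq\tau_0$, this is $P_\mathit{prop}-2kE$. The insensitivity to the sampling period found in~\cite{VEW} thus reappears when the gain is limited, with the same threshold $\tau_0$.

The law~\eqref{Clipped} and the bound $H_k$ do not depend on $\tau$, so the guarantee holds for irregular periods of length at most $\tau_0$. It also holds if $w$ varies within a period, since~\eqref{Xi} then involves a weighted average of $w$.

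We now allow any delay and consider linear laws $u_t=\sum_{s\leq t}K_{t,s}y_s$, with arbitrary memory and time variation. Apply the deadbeat gain to the plain average of $N$ predictions:
\begin{equation}\label{Average}
u_t=\frac{a}{(a-1)N}\sum_{j=d}^{d+N-1}\xi^{(j)}_t.
\end{equation}
From~\eqref{Eps}, $\varepsilon_{t+1}^{(j+1)}=a\varepsilon_t^{(j)}+(a-1)w_t$. Substituting~\eqref{Average} in~\eqref{Xi} therefore gives
\[
\xi_t=-\frac1N\sum_{j=d+1}^{d+N}\varepsilon_t^{(j)},
\]
which is bounded, and the sum in~\eqref{Average} telescopes:
\[
u_t=\frac{a}{(a-1)N}\big(\varepsilon_t^{(d)}-\varepsilon_t^{(d+N)}\big).
\]
By~\eqref{Eps}, this difference is at most $a^d[E(a^N+1)+W(a^N-1)]$ in absolute value. The Appendix shows that no linear law does better than the best choice of $N$.

\smallskip
\emph{For the CP sensor with any delay, the minimum error over all linear laws is attained by~\eqref{Average} for a suitable $N$, and equals}
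\begin{align}
P_\mathit{lin}&=W+\gamma\,a^{d+1}(E+W),\label{Plin}\\
\gamma&=\min_{N=1,2,\dots}\frac{E(a^N+1)+W(a^N-1)}{(E+W)\,N(a-1)}.\label{Gamma}
\end{align}

Since $a^N-1\geq N(a-1)$, we have $\gamma>1$ whenever $E>0$. Comparing with~\eqref{Main}, linearity multiplies the required command amplitude by exactly $\gamma$, whatever the delay. For $E=W$, this factor tends to $\mathrm e$ as $\tau\to0$.

\section{Coupled Horizontal Axes}\label{Plane}

Let $\xi$, $u$ and $p$ now be vectors in the plane, with a CP sensor of delay $d$. The errors lie in compact convex sets $\mathcal E$ and $\mathcal W$, symmetric about zero, and $\mathcal W$ has a nonempty interior. The constraint~\eqref{Support} becomes $p_t\in\mathcal M$, for a fixed compact convex set $\mathcal M$. Using Minkowski sums, define
\begin{align}
\mathcal H&=a^{d+1}\mathcal E\oplus(a^{d+1}-1)\mathcal W,\nonumber\\
\mathcal S&=\mathcal H\oplus2\mathcal W=\mathcal W\oplus a^{d+1}(\mathcal E\oplus\mathcal W).
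\end{align}

A safe law satisfies $u_t+\mathcal W\subseteq\mathcal M$. Continuing a scenario with a constant $w$ gives $\xi_t=\bar u_t+w$, hence $\xi_t-w+\mathcal W\subseteq\mathcal M$ by convexity. As $w$ is arbitrary,
\begin{equation}\label{V2}
\xi_t+2\mathcal W\subseteq\mathcal M.
\end{equation}
The construction~\eqref{Two}--\eqref{Rho} works with $E$ and $W$ replaced by any vectors of $\mathcal E$ and $\mathcal W$. A single $n$ suffices, because $\mathcal W$ contains a neighborhood of zero. At some time $t+1$, the CP can thus be anywhere in $\xi^0_{t+1}+\mathcal H$, with the same measurements up to time $t$. By~\eqref{V2}, $\mathcal M$ contains a translate of $\mathcal S$.

Conversely, suppose $\mathcal S\subseteq\mathcal M$, where $\mathcal M$ is a polygon defined by linear inequalities $f_i(p)\leq b_i$. Let $W_i=\max_{\mathcal W}f_i$. The inequalities $f_i(\xi)\leq b_i-2W_i$ define a bounded set containing $\mathcal H$, and thus $\xi_0=0$. By~\eqref{Eps}, the command $u^\circ=\frac{a}{a-1}\xi_t^{(d)}$ would send the CP into $\mathcal H$. The proof of the saturation property, applied to each $f_i$, shows that we obtain a safe law by choosing $u_t$ with
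\[
\min\{f_i(u^\circ),\,b_i-W_i\}\leq f_i(u_t)\leq b_i-W_i
\]
for all $i$. Note that $b_i-W_i\geq0$. For a parallelogram, it suffices to saturate each of its two coordinates. For a triangle, scale the inequalities so that $f_1+f_2+f_3=0$. The three lower bounds then have a nonpositive sum, and the three upper bounds a nonnegative sum. We can therefore choose admissible values with zero sum, and they define $u_t$. This proves the following.

\smallskip
\emph{Under the assumptions of this section, a triangle or a parallelogram has a translate that admits a safe law if and only if it contains a translate of $\mathcal S$.}
\smallskip

This equivalence fails for discs. Take $d=0$, discs $\mathcal E$ and $\mathcal W$ of radii $E,W>0$, and a disc $\mathcal M$ of radius $H+2W$, where $H=aE+(a-1)W$. Suppose a safe law exists, and move the origin to the center of $\mathcal M$. Then $|u_t|\leq a(E+W)$ and $|\xi_t|\leq H$. As shown above, at some time the whole disc $|\xi|\leq H$ is compatible with the previous measurements.

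Choose $y$ and $e$ orthogonal, with $|y|=\sqrt{H^2-E^2}$ and $|e|=E$. Both states $y\pm e$ are possible and can produce the measurement $y$, hence the same command $u$. With $w=\mp We/E$, their successors are $ay-(a-1)u\pm He/E$. Both lie in the disc of radius $H$ only if $u=\frac{a}{a-1}y$. But then $|u|>\frac{a}{a-1}(H-E)=a(E+W)$, a contradiction.

\section{Numerical Results}\label{Numbers}

Table~\ref{Table} evaluates our formulas with the values used in~\cite{VEW} for Toro: $\omega=3.2$~s$^{-1}$, error spans $2E=2W=1$~cm and no delay. The best proportional gain is then $k=2$, and its span of $9$~cm takes the whole width of a foot.

\begin{table}[t]
\centering
\caption{Span $2P$ of the CoP tracking error, in cm}\label{Table}
\begin{tabular}{ccccc}
\hline
$\tau$ & \cite{VEW}, $k=2$ & Linear & Gain $\leq2$ & All laws\\
 & \eqref{Pprop} & \eqref{Plin} & \eqref{Pk} & \eqref{Main}\\
\hline
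$3$ ms & 9 & 6.46 & 5 & 3.02\\
$51$ ms & 9 & 6.89 & 5 & 3.35\\
$120$ ms & 9 & 7.62 & 5 & 3.94\\
$\omega^{-1}\ln2$ & 9 & 9 & 5 & 5\\
$\omega^{-1}\ln4$ & unstable & 11.67 & 9 & 9\\
\hline
\end{tabular}
\end{table}

Keeping this gain and saturating the command at $\pm2$~cm reduces the span to $5$~cm, for all periods up to $216$~ms. A saturated gain $k=5$ gives $3.5$~cm for periods up to $69$~ms. Alternatively, the original $9$~cm can be guaranteed with a period twice as long as in~\cite{VEW}, $433$~ms.

No linear law goes below $1+2\mathrm e\approx6.44$~cm at any period. Indeed, $1-a^{-1}\leq\omega\tau$ gives $a\gamma\geq\min_N\mathrm e^{N\omega\tau}/(N\omega\tau)\geq\mathrm e$.

\section{Discussion and Conclusion}\label{Conclusion}

Along one axis of the sampled linear pendulum, the CoP margin required for balance is exactly $W+\mathrm e^{\omega\tau}(\rho+W)$. The sensors enter only through the best guaranteed accuracy $\rho$ of the CP. Since the bound holds for every law and is attained by a simple one, it can be used to rule out a choice of hardware as well as to certify one. The long sampling periods proposed in~\cite{VEW} remain safe, and shorter ones bring a further benefit if a higher, saturated gain is acceptable.

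These are worst-case statements about a model, and we have not tested them on a robot. The model lets the CoP change instantly between periods, so structural vibrations may favor~\eqref{Clipped} with a moderate gain. Kinematic constraints are not part of the condition~\eqref{Iff}, and neither step adaptation nor active use of angular momentum is considered. With coupled axes, we leave open the exact condition for supports other than triangles and parallelograms.

\section*{Appendix}

\subsection*{Lower bound for linear laws}

We combine a level-set decomposition, as used for Cheeger inequalities, with an averaging over time in the spirit of~\cite{SD}. Take a linear law that maintains balance with $P$ finite. Removing the effect of past commands from $y_t$ leaves
\[
z_t=e_t-(a-1)\sum_{l=1}^{t-d}a^{l-1}w_{t-d-l}.
\]
By induction, $u_t=\sum_{j=d}^{t+d}r_{t,j}z_{t+d-j}$ for some coefficients $r_{t,j}$. For $i\leq t-1$, define
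\[
g_{t,i}=(a-1)\sum_{j=d}^{i}a^{-j}r_{t,j},
\]
which is zero for $i<d$. For $0\leq i\leq t-1$, the coefficient of $w_{t-1-i}$ in $u_t$ is $-a^ig_{t,i}$. For $d\leq i\leq t-1$, the coefficient of $e_{t+d-i}$ is $r_{t,i}=a^i(g_{t,i}-g_{t,i-1})/(a-1)$. All errors, including $w_t$, can be chosen separately with either sign. Hence
\begin{equation}\label{Row}
P-W\geq F_t(g_{t,\cdot}),
\end{equation}
where, for sequences with $g_{d-1}=0$,
\[
F_t(g)=\sum_{i=d}^{t-1}a^i\Big(W|g_i|+\frac{E}{a-1}|g_i-g_{i-1}|\Big).
\]

Let $\kappa=\gamma a^d(E+W)$, and choose $t_0>d$ such that $Wa^{t-1}\geq\kappa t$ for all $t\geq t_0$. For such $t$, let $g$ be the indicator of $N$ consecutive indices of $\{d,\dots,t-1\}$, starting at $j$. If they include $t-1$, then $F_t(g)\geq Wa^{t-1}\geq\kappa N$. Otherwise, by~\eqref{Gamma},
\[
F_t(g)=\frac{a^j}{a-1}\big[W(a^N-1)+E(a^N+1)\big]\geq\kappa N.
\]
For the indicator of any subset, $F_t$ is the sum of its values on the maximal runs of consecutive indices. It is thus at least $\kappa$ times the size of the subset. For a general $g$, decomposing $|g|$ into level sets gives
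\begin{equation}\label{Level}
\begin{split}
F_t(g)\geq F_t(|g|)&=\int_0^\infty F_t(\mathbf 1_{|g|>\lambda})\,d\lambda\\
&\geq\kappa\sum_{i=d}^{t-1}|g_i|.
\end{split}
\end{equation}

Consider next the scenario whose only nonzero error is $w_s=W$. It has $\xi_s=0$, $p_s=W$ and $p_{s+1+i}=-Wa^ig_{s+1+i,i}$. Condition~\eqref{Bounded} then reads
\begin{equation}\label{Column}
\sum_{i=0}^\infty g_{s+1+i,i}=a.
\end{equation}
Sum~\eqref{Column} over $S$ consecutive values of $s\geq t_0$, and fix an integer $L$. The terms with $i<L$ involve distinct pairs $(t,i)$ and at most $S+L$ values of $t$, so we bound them by~\eqref{Row} and~\eqref{Level}. For the others,~\eqref{Row} gives $|g_{t,i}|\leq a^{-i}P/W$. We obtain
\[
Sa\leq(S+L)\frac{P-W}{\kappa}+S\,\frac PW\sum_{i=L}^\infty a^{-i}.
\]
Dividing by $S$, then letting $S\to\infty$ and $L\to\infty$ in this order, gives $P\geq W+a\kappa$. This proves~\eqref{Plin}.

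\subsection*{Position and velocity sensors}

The delay is handled as in~\eqref{Rho}, so we take $d=0$ and show that $\rho$ equals~\eqref{Eeq}. Write $\theta=\omega\tau$. The quantity $V$ is the pendulum analogue of the optimal accuracy of sampled differentiators~\cite{Haimovich}.

A hidden motion of length $t$ satisfies
\begin{equation}\label{Box}
|c_s|\leq E_c,\qquad|v_s|\leq E_v,\qquad|w_s|\leq W
\end{equation}
up to time $t$, so $\xi_t\leq E_c+E_v$. By~\eqref{Zeta}, $|\zeta_t|\leq W$, so $\xi_t=\zeta_t+2v_t\leq W+2E_v$. Integrating the dynamics backward over $n$ periods gives
\[
c_{t-n}=c_t\cosh n\theta-v_t\sinh n\theta-\sum_{l=1}^n\beta_lw_{t-l},
\]
where the weights $\beta_l=\cosh((n-l+1)\theta)-\cosh((n-l)\theta)$ are positive and sum to $\cosh n\theta-1$. Therefore
\[
v_t\sinh n\theta\leq E_c(\cosh n\theta+1)+W(\cosh n\theta-1).
\]
This holds for all $n$, so $v_t\leq V$ and $\xi_t\leq E_c+V$. This proves the upper bound.

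For the lower bound, we first construct a motion defined for all $s\leq0$ that satisfies~\eqref{Box} and ends with $\xi_0$ equal to one of the three terms in~\eqref{Eeq}. A constant input $w$ admits the motions
\begin{equation}\label{Expo}
(c_s,v_s)=(w+v_0a^s,\ v_0a^s).
\end{equation}
If $E_c\geq W+E_v$, take $w=W$ and $v_0=E_v$, which gives $\xi_0=W+2E_v$.

Otherwise, we aim at $c_0=E_c$ and $v_0=\min\{E_v,V\}$. Since $E_c\leq V\leq E_c+W$, we have $|E_c-v_0|\leq W$. If $v_0\leq2E_c$, the motion~\eqref{Expo} with $w=E_c-v_0$ satisfies~\eqref{Box}.

There remains the case $v_0>2E_c$, which implies $W>E_c$. As a function of $W$, the quantity $V$ is $1$-Lipschitz and equals $2E_c$ at $W=E_c$. Decreasing $W$ only tightens~\eqref{Box}, so we may assume $V=v_0$, still with $W>E_c$. The terms in~\eqref{Vdef} then approach $E_c+W$ from below. Hence $V<E_c+W$, and the infimum is attained at some $n$.

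Define $b,\sigma>0$ by $b\cosh\sigma=E_c+W$ and $b\sinh\sigma=V$. Going backward from $(E_c,V)$ with $w=-W$ gives
\[
c_{-j}=b\cosh(\sigma-j\theta)-W,\quad v_{-j}=b\sinh(\sigma-j\theta).
\]
By the definition of $V$, $c_{-j}\geq-E_c$ for all $j\geq0$, with equality at $j=n$. So $n$ minimizes $|\sigma-j\theta|$ over $j\geq0$, and $|\sigma-n\theta|\leq\min\{\sigma,\theta/2\}$. It follows that~\eqref{Box} holds for $-n\leq s\leq0$, and that
\[
|v_{-n}|\leq T(W-E_c),\qquad T=\tanh(\theta/2).
\]
The dynamics~\eqref{Xi}--\eqref{Zeta} with $p=w$ is equivalent to
\begin{align*}
c_{s+1}-c_s&=T(v_s+v_{s+1}),\\
v_{s+1}-v_s&=T(c_s+c_{s+1}-2w_s).
\end{align*}
Before time $-n$, we can therefore keep $c_s=-E_c$ and alternate the sign of $v_s$. This uses inputs $|w_s|\leq E_c+|v_{-n}|/T\leq W$, and completes the construction.

It remains to start from zero. The motion just constructed is bounded, and~\eqref{Xi}--\eqref{Zeta} is controllable in two periods. For $i=1,\dots,L$, there is thus a motion that is zero up to time $-2i$ and agrees with ours from time $-2i+2$ on. Its two intermediate inputs and its intermediate state are bounded by a constant $D$ independent of $i$.

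These transitions do not overlap. The average of the $L$ motions therefore exceeds each bound in~\eqref{Box} by at most $D/L$, and it has the same final state. Dividing it by $1+D/(L\min\{E_c,E_v,W\})$ and shifting time gives a hidden motion. Letting $L\to\infty$ proves~\eqref{Eeq}.

\end{document}
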